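\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dl}{\dot l}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Generalized Frank-Wolfe with a Clipped Substitute Gradient:\\ Optimal Oracle Complexity for Linear Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu and Freund showed that an average of $n$ smooth convex losses of linear predictions, plus a convex regularizer with bounded domain, can be minimized to expected duality gap $\eps$ with $O(n/\eps)$ sample gradients and $O(n/\eps)$ linear optimization oracle calls. Under the same assumptions, we give a deterministic Frank-Wolfe method that needs only $O(n\log(1/\eps))$ sample gradients and $O(1/\eps)$ oracle calls, with the same order of total arithmetic. The gap thus converges linearly in the number of sample gradients, without any strong convexity. The method replaces each loss by a Huber-type majorant, and pays for rebuilding the majorant with the decrease in value that rebuilding produces. A variant with more expensive iterations keeps the gradient bound and makes $O(q\log(1+1/(q\eps)))$ oracle calls, where $q$ is the rank of the data matrix. We also prove matching lower bounds for randomized algorithms. This determines the worst-case complexity of both oracles up to absolute constants, for every $n$ and every tolerance below an absolute threshold.
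\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:primal}
\mathrm{(P):}\qquad \min_{\beta\in\RR^p}\ P(\beta):=\tfrac1n\sum_{j=1}^n l_j(x_j^T\beta)+R(\beta),
\end{equation}
which Lu and Freund \cite{LF} call loss minimization with linear prediction. The samples $x_j$ are the rows of a known matrix $X\in\RR^{n\times p}$. We work under their hypotheses, except that the losses need not be strictly convex.

\begin{ass}\label{ass}
Problem (P) has the following properties:
\begin{enumerate}
\item each $l_j:\RR\to\RR$ is convex and $\gamma$-smooth, meaning that its derivative $\dl_j$ is $\gamma$-Lipschitz;
\item $R$ is convex, and $\dom R$ is bounded and contains $0$; and
\item for every $d$, a linear optimization oracle (l.o.o.) returns a minimizer of $d^T\beta+R(\beta)$.
\end{enumerate}
\end{ass}

A \emph{gradient call} evaluates one $\dl_j$ at one point of $\RR$; it corresponds to one sample gradient $\dl_j(x_j^T\beta)x_j$. Fix $M>0$ and $\Delta\in(0,2M]$ such that
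\[
|x_j^T\beta|\le M,\qquad \tfrac1n\|X(\beta-\beta')\|_2^2\le\Delta^2\qquad\text{for all $j$ and all }\beta,\beta'\in\dom R .
\]
The choice $\Delta=2M$ is always valid. For a tolerance $\eps$ we write
\[
K:=\gamma M^2/\eps .
\]
The method of \cite{LF} makes one call of each kind per iteration. Its main guarantee \cite[Theorem 3.1]{LF} bounds the expected duality gap at iteration $k$ by
\begin{equation}\label{eq:LF}
\frac{8n\gamma M^2}{4n+k}+\frac{2n(2n-1)\gamma M^2}{(4n+k)(k+1)},
\end{equation}
which gives $O(nK)$ calls of each kind. We reduce these counts to $O(n\log K)$ gradient calls and $O(K)$ l.o.o.\ calls.

\subsection{Examples}

For logistic regression over an $\ell_1$ ball of radius $t$, one can take $\gamma=1/4$ and $M=t\max_{j}\|x_j\|_\infty$. For matrix completion with a smooth loss on $n$ distinct entries over a nuclear norm ball of radius $t$, one can take $M=t$ and $\Delta=2t/\sqrt n$. Gradient calls matter most when the losses are costly to query. This happens when $l_j$ is defined by an integral or by an inner optimization problem, or when it is the cost function of a separate agent in a resource allocation problem.

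\subsection{Generalized Frank-Wolfe with Clipped Substitute Gradient}

As in \cite{LF}, the l.o.o.\ receives a substitute gradient $\frac1nX^Tw$. We obtain each weight $w_j$ from a local model of $l_j$, which we now describe for a single loss $l$.

A \emph{model} is determined by a \emph{center} $c\in[-M,M]$ and a \emph{tolerance} $\tau\in(0,128\gamma M^2]$. Let
\[
V(c,\rho):=\rho\,\big(\dl(c+\rho)-\dl(c-\rho)\big),
\]
which is nondecreasing in $\rho>0$ and at most $2\gamma\rho^2$. The \emph{radius} $r$ of the model is the largest element of $\{4M,2M,M,M/2,\dots\}$ with $V(c,r)\le\tau$. Either $r=4M$ or $V(c,2r)>\tau$, and in both cases
\begin{equation}\label{eq:rmin}
r\ge\sqrt{\tau/(8\gamma)} .
\end{equation}
The \emph{window} of the model is $[c-r/2,c+r/2]$. Define the clipping levels
\[
w^-:=\max\{\dl(c-3r),\ \dl(c)-\tau/r\},\qquad w^+:=\min\{\dl(c+3r),\ \dl(c)+\tau/r\},
\]
and define the convex, $6\gamma$-smooth function $H$ by
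\[
H(c):=l(c),\qquad \dot H(s):=\min\big\{w^+,\ \max\{w^-,\ \dl(c)+6\gamma(s-c)\}\big\}.
\]
Once the model is built, evaluating $\dot H$ takes no gradient calls. The value $l(c)$ is used only in the analysis. A model is rebuilt in one of two ways.
\begin{itemize}
\item A \emph{shift} toward a point $s\in[-M,M]$ outside the window moves the center to the endpoint $c'$ of the window nearest to $s$, and keeps $\tau$. Its \emph{gain} is $\omega:=H(c')-l(c')$, where $H$ belongs to the old model.
\item A \emph{halving} at a point $s\in[-M,M]$ of the window moves the center to $s$ and replaces $\tau$ by $\tau/2$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Generalized Frank-Wolfe with Clipped Substitute Gradient}\label{al:main}
{\bf Initialize.} Let $\alpha_i:=\frac2{i+2}$ and $\tau_i:=\gamma\Delta^2\,2^{-\lfloor\log_2(i+1)\rfloor}$. Set $\beta^0=0$ and $s^0=0$. For each $j$, build the model $H_j$ of $l_j$ with center $0$ and tolerance $\tau_0$.

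For $i=0,1,\dots$:
\begin{enumerate}
\item {\bf Substitute gradient:} $w^i_j\gets\dot H_j(s^i_j)$ for all $j$, and $d^i\gets\frac1nX^Tw^i$.
\item {\bf L.o.o.\ call:} $\tbeta^i\in\arg\min_\beta\{(d^i)^T\beta+R(\beta)\}$.
\item {\bf Step:} $\beta^{i+1}\gets(1-\alpha_i)\beta^i+\alpha_i\tbeta^i$ and $s^{i+1}\gets X\beta^{i+1}$.
\item {\bf Shifts:} for each $j$, while $s_j^{i+1}$ is outside the window of model $j$, shift that model toward $s_j^{i+1}$.
\item {\bf Halving:} if $\tau_{i+1}<\tau_i$, halve each model $j$ at $s_j^{i+1}$.
\end{enumerate}
\end{algorithm}

Steps 1--3 of Algorithm \ref{al:main} are a generalized Frank-Wolfe step for the surrogate objective in which each $l_j$ is replaced by $H_j$. Within the loop, only Steps 4 and 5 make gradient calls.

The models overestimate the losses on purpose, so that each shift lowers the surrogate objective by its gain. While the tolerance is $\tau$, the surrogate is within $O(\tau)$ of the optimal value, and so only $O(\tau)$ of gain is available per sample. We will show that each shift either gains a constant fraction of $\tau$ or lowers a nonnegative potential by a constant. An average sample is therefore shifted $O(1)$ times per halving.

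\subsection{Related literature}

{\bf Stochastic Frank-Wolfe methods.} The deterministic Frank-Wolfe method \cite{FW,Jaggi} and its composite version \cite{Bach} use $O(nK)$ gradient calls and $O(K)$ l.o.o.\ calls. We use their step-sizes and the weighted dual averaging of \cite{Bach}. N\'egiar et al.\ \cite{Negiar} replace the factor $n$ in the leading term of \eqref{eq:LF} by a data-dependent quantity, which is $n$ in the worst case. Xiong and Freund \cite{XF} use $O(n/\sqrt\eps)$ evaluations of first and second derivatives and $O(1/\eps)$ l.o.o.\ calls, assuming Lipschitz second derivatives.

{\bf Sliding and variance reduction.} Conditional gradient sliding \cite{LZ} uses $O(n/\sqrt\eps)$ gradient calls and $O(1/\eps)$ l.o.o.\ calls. Variance reduction gives gradient counts of $\tilde O(n+\eps^{-3/2})$ \cite{HL}, $\tilde O(n+\sqrt n/\eps)$ \cite{BDG} and, with more l.o.o.\ calls, $\tilde O(n+\sqrt{n/\eps})$ \cite{WGH}. These three bounds hide Euclidean constants, which can exceed $\gamma M^2$ by a factor of $n$ already when $X=I$ and the feasible set is a cube. For general finite sums in high dimension, polynomial dependence on $1/\eps$ is unavoidable \cite{WS}. A logarithmic bound must therefore use the linear prediction structure.

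{\bf Separable and decomposable optimization.} Logarithmic dependence on $1/\eps$ is known for separable objectives outside the Frank-Wolfe setting; an early example is the scaling method of Hochbaum and Shanthikumar \cite{HS}. The closest work is by Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong}. They combine cutting-plane and interior-point techniques to minimize a sum of convex Lipschitz functions of total dimension $m$ with $O(m\log(m/\eps))$ subgradient calls, and they give an $\Omega(m\log(1/\eps))$ lower bound. Their work does not treat l.o.o.\ access or give a dimension-free l.o.o.\ bound. The idea of charging queries to improvements of an inner approximation appears there. Keeping one majorant per sample is the idea of MISO \cite{Mairal}.

{\bf Cutting planes and lower bounds.} Cox, Juditsky and Nemirovski \cite{CJN} recover primal solutions from dual methods, given a tractable Fenchel representation of the objective. For general Lipschitz convex objectives, Halbey, Welzel and Pokutta \cite{HWP} use $O(p\log(p/\eps))$ full first-order calls and $O(p^2\log (2p)\log(p/\eps))$ l.o.o.\ calls. Our second algorithm combines the models above with a center-of-gravity argument, through a potential related to the barriers in \cite{Dong}. An $\Omega(1/\eps)$ l.o.o.\ bound in high dimension is classical \cite{Jaggi,Lan}. Our lower bounds adapt the nested-interval and string-guessing constructions of \cite{NY,BGP} to (P).

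\subsection{Contributions}

\begin{enumerate}
\item Algorithm \ref{al:main} deterministically reaches duality gap $\eps$ with $O(n\log K)$ gradient calls and $O(K)$ l.o.o.\ calls (Theorem \ref{thm:main}). To our knowledge, no earlier method for (P) has both guarantees.
\item With $q=\mathrm{rank}(X)$, Algorithm \ref{al:cut} keeps the gradient bound and needs only $O(q\log(1+K/q))$ l.o.o.\ calls, if the oracle also reports the value of $R$ at its answer (Theorem \ref{thm:cut}).
\item These counts are optimal, even among randomized algorithms (Theorem \ref{thm:lower}). For every $n$ and every $K$ above an absolute constant, the worst-case complexity of reaching duality gap $\eps$ is
\[
\Theta(n\log K)\ \text{gradient calls}\qquad\text{and}\qquad \Theta\big(n\log(1+K/n)\big)\ \text{l.o.o.\ calls},
\]
and the two are attained simultaneously.
\end{enumerate}

These are improvements in oracle calls. Remark \ref{rem:cost} discusses the other costs.

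\subsection{Notation}

On $\RR^n$ we use the normalized inner product $\ip ab:=\frac1na^Tb$ and its norm $\|\cdot\|$. The usual $\ell_2$ norm is $\|\cdot\|_2$, and $l^*$ is the conjugate of $l$. We write
\[
L(s):=\tfrac1n\sum_j l_j(s_j),\qquad L^*(w):=\tfrac1n\sum_j l_j^*(w_j),\qquad \hat L(s):=\tfrac1n\sum_jH_j(s_j),
\]
where $\hat L$ uses the current models. Finally, $P^*:=\inf P$.

\section{Dual problem, and the cost of maintaining the models}

The dual of (P) is
\[
\mathrm{(D):}\qquad\max_w\ D(w):=g(w)-L^*(w),\qquad\text{where}\quad g(w):=\min_\beta\{\ip w{X\beta}+R(\beta)\}.
\]
Fenchel's inequality gives $D(w)\le P^*$ for all $w$.

The rest of this section concerns a single loss $l$. Its goal is the next lemma, which holds however the updates are chosen.

\begin{lem}[Charging Lemma]\label{lem:charge}
Suppose a model is built with tolerance $\tau_0$ and then undergoes $h$ halvings and $N$ shifts, in any order. Let $\Lambda:=\log_2(512\gamma M^2/\tau_0)$. Let $\Sigma$ be the sum over the shifts of the gain divided by the tolerance at that time. Then $N\le5\Lambda+15h+25\Sigma$, and the total number of gradient calls is at most
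\[
38\Lambda+112h+175\Sigma .
\]
\end{lem}

We prepare the proof with three propositions. The first also shows that the slopes of $H$ are good dual variables.

\begin{prop}\label{prop:model}
Let $s$ lie in the window of a model, and let $w=\dot H(s)$. Then:
\begin{enumerate}
\item $w\ge\dl(s)$ if $s\ge c$, and $w\le\dl(s)$ if $s\le c$. Hence $H(s)\ge l(s)$, and all gains are nonnegative.
\item $H(s)+l^*(w)-ws\le3\tau$.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), suppose $s\ge c$; the other case is symmetric. Smoothness gives $\dl(s)\le\dl(c)+6\gamma(s-c)$, and monotonicity gives $\dl(s)\le\dl(c+3r)$. Since $V(c,r)\le\tau$, we also have $\dl(s)\le\dl(c+r)\le\dl(c)+\tau/r$. The smallest of these three upper bounds is $w$.

For (2), note that $\dl(c-3r)\le w\le\dl(c+3r)$, so $w=\dl(u)$ for some $u$ with $|u-c|\le3r$. Thus
\[
l^*(w)=wu-l(u)\le wu-l(c)-\dl(c)(u-c).
\]
Convexity of $H$ gives $H(s)-ws\le l(c)-wc$. Adding the two inequalities bounds the expression in (2) by $(w-\dl(c))(u-c)\le(\tau/r)(3r)$.
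\end{proof}

\begin{prop}\label{prop:cost}
Building a model of radius $r$ from scratch takes at most $2\log_2(8M/r)+3$ gradient calls. A shift or halving produces a radius $r'\in\{r/2,r,2r\}$ and takes at most $7$ gradient calls.
\end{prop}

\begin{proof}
From scratch, test the radii $4M,2M,\dots,r$ in turn, and then query $c$ and $c\pm3r$.

In an update, the new center and tolerance satisfy $|c'-c|\le r/2$ and $\tau/2\le\tau'\le\tau$. By monotonicity of $\dl$, we have $V(c',r/2)\le V(c,r)/2\le\tau'$, so $r'\ge r/2$. If $r=4M$, then $r'\le r$. Otherwise $V(c',4r)\ge V(c,2r)>\tau'$, so $r'\le2r$. It therefore suffices to query $c'\pm r$ and $c'\pm2r$, and then $c'$ and $c'\pm3r'$.
\end{proof}

Define the potential of a model by
\[
\Phi(c,\tau):=\min_{0<\rho\le8M}\left\{\frac{l(c+\rho)+l(c-\rho)-2l(c)}\tau+\ln\frac{8M}\rho\right\}.
\]

\begin{prop}\label{prop:pot}
The potential has the following properties:
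\begin{enumerate}
\item $0\le\ln(4M/r)\le\Phi(c,\tau)\le1+\ln(8M/r)$;
\item a halving increases it by at most $3$; and
\item a shift from $c$ to $c'$ with gain $\omega$ satisfies $\Phi(c',\tau)\le\Phi(c,\tau)+5\omega/\tau-1/5$.
\end{enumerate}
\end{prop}

\begin{proof}
The expression in braces has derivative $(V(c,\rho)-\tau)/(\tau\rho)$ in $\rho$. By the definition of $r$, it therefore has a minimizer $\rho\in[r,2r]$. Its first term is nonnegative, which gives the lower bound in (1). That term is at most $V(c,\rho)/\tau$ for every $\rho$, and evaluating at $r$ gives the upper bound.

After a halving we have $r'\ge r/2$. By (1), the increase is at most $1+\ln4<3$, which proves (2).

For (3), assume by symmetry that $c'=c+r/2$. The target $s$ of the shift satisfies $r/2<|s-c|\le2M$, so $r\le2M$. Put
\[
\Psi(a,t):=l(a+t)+l(a-t)-\tau\ln t ,
\]
and keep the minimizer $\rho\in[r,2r]$ at $c$. We choose a trial value $\rho'\in(0,8M]$ at $c'$ according to which term defines $w^+$.

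\emph{Case $w^+=\dl(c+3r)$.} Take $\rho'=\rho+r/2$. The left point $c-\rho$ does not move. The right point moves up by $r$, to $c+\rho+r\le c+3r$. Also $\rho'/\rho\ge5/4$. Hence
\[
\Psi(c',\rho')-\Psi(c,\rho)\le rw^+-\tau\ln(5/4).
\]

\emph{Case $w^+=\dl(c)+\tau/r$.} Take $\rho'=\rho-r/2$. The right point does not move. The left point moves up by $r$, to $c-\rho+r\le c$. Also $\rho'/\rho\ge1/2$. Hence
\[
\Psi(c',\rho')-\Psi(c,\rho)\le r\dl(c)+\tau\ln2=rw^+-\tau(1-\ln2).
\]

Both $\ln(5/4)$ and $1-\ln2$ exceed $1/5$. In either case,
\begin{equation}\label{eq:shift}
\tau\big(\Phi(c',\tau)-\Phi(c,\tau)\big)\le rw^+-2\big(l(c')-l(c)\big)-\frac\tau5
=2\omega+2\int_c^{c'}\big(w^+-\dot H(u)\big)\,du-\frac\tau5 .
\end{equation}
The slope $\dot H$ reaches $w^+$ at $c+z$, where $z:=(w^+-\dl(c))/(6\gamma)$. Since $w^+-\dl(c)\le3\gamma r$, we have $z\le r/2$, and the integral in \eqref{eq:shift} equals $3\gamma z^2$.

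On $[c,c+z]$ we have $\dot H(u)-\dl(u)\ge5\gamma(u-c)$. On the rest of $[c,c']$ this difference is nonnegative, by Proposition \ref{prop:model}. So $\omega\ge\frac52\gamma z^2$, and the integral is at most $\frac65\omega$. Substituting into \eqref{eq:shift} proves (3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:charge}]
We have $\Lambda\ge2$, and by \eqref{eq:rmin} the initial radius satisfies $\log_2(8M/r)\le\Lambda/2$. So the initial potential is at most $\Lambda$, and the initial model costs at most $3\Lambda$ calls. The final potential is nonnegative, so Proposition \ref{prop:pot} gives
\[
0\le\Lambda+3h+5\Sigma-N/5 .
\]
This is the bound on $N$. The number of calls is at most $3\Lambda+7(N+h)$, which gives the second bound.
\end{proof}

\section{Convergence Guarantees}

Our main result bounds both the duality gap and the number of gradient calls of Algorithm \ref{al:main}.

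\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, run Algorithm \ref{al:main} for $k\ge1$ iterations, and let $\bar w^k:=\frac2{k(k+1)}\sum_{i=0}^{k-1}(i+1)w^i$. Then
\[
P(\beta^k)-D(\bar w^k)\le\frac{24\gamma\Delta^2}{k+1}\le\frac{96\gamma M^2}{k+1}.
\]
The algorithm makes $k$ l.o.o.\ calls and at most
\[
n\left(38\log_2\frac{512M^2}{\Delta^2}+3262\log_2(2k)\right)
\]
gradient calls. In particular, for $K\ge2$ and $\Delta=2M$, it reaches duality gap $\eps$ with $O(n\log K)$ gradient calls and $O(K)$ l.o.o.\ calls.
\end{thm}

\begin{rem}\label{rem:cost}
An iteration multiplies once by $X$ and once by $X^T$, and a model update takes $O(1)$ operations. Outside the oracles, the algorithm therefore uses $O(npK)$ operations and $O(n+p)$ working memory. These are the same orders as in \cite{LF}. We claim no improvement in this arithmetic, and variance-reduced methods can need less of it. Unlike the method of \cite{LF}, Algorithm \ref{al:main} takes $\gamma$ and $M$ as inputs and may query $\dl_j$ outside $[-M,M]$. The absolute constants have not been optimized.
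\end{rem}

The proof needs one more proposition. It says that the usual descent inequality survives any number of shifts, and is even strengthened by their gains.

\begin{prop}\label{prop:path}
Let $s$ lie in the window of a model $H$, and let $s'\in[-M,M]$. Shift toward $s'$ until $s'$ lies in the window. This takes finitely many shifts. If $H^{\rm new}$ is the final model and $\omega$ is the sum of the gains, then
\[
H^{\rm new}(s')+\omega\le H(s)+\dot H(s)(s'-s)+3\gamma(s'-s)^2 .
\]
\end{prop}

\begin{proof}
Assume by symmetry that $s'\ge s$. Every shift moves the center to the right without passing $s'$, so there are finitely many by \eqref{eq:rmin}. Let the new centers be $a_1<\dots<a_N$, and put $a_0:=s$ and $a_{N+1}:=s'$. Let $H^0=H,H^1,\dots,H^N$ be the successive models, and let $\chi:=\dot H^t$ on $[a_t,a_{t+1})$.

The gain of shift $t$ is $H^{t-1}(a_t)-H^t(a_t)$. Telescoping gives
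\[
H^N(s')+\omega-H(s)=\int_s^{s'}\chi(u)\,du .
\]
Each piece of $\chi$ is $6\gamma$-Lipschitz. Each jump is downward, because $\dot H^t(a_t)=\dl(a_t)\le\dot H^{t-1}(a_t)$ by Proposition \ref{prop:model}. Thus $\chi(u)\le\dot H(s)+6\gamma(u-s)$, and integrating proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta_0:=R(0)$ and $\theta_{i+1}:=(1-\alpha_i)\theta_i+\alpha_iR(\tbeta^i)$, so that $\theta_i\ge R(\beta^i)$. Let $\hat P_i:=\hat L(s^i)+\theta_i$, using the models at the start of iteration $i$. At that time each $s_j^i$ lies in its window, so
\[
\hat P_i\ge L(s^i)+\theta_i\ge P(\beta^i).
\]
Let $\bar\omega_i$ be the sum of all gains in iteration $i$, divided by $n$. A halving can only lower $\hat L(s^{i+1})$. Averaging Proposition \ref{prop:path} over the samples therefore gives
\[
\hat P_{i+1}+\bar\omega_i\le\hat P_i+\alpha_i\big(\ip{w^i}{X\tbeta^i-s^i}+R(\tbeta^i)-\theta_i\big)+3\gamma\Delta^2\alpha_i^2 .
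\]
By the choice of $\tbeta^i$, we have $\ip{w^i}{X\tbeta^i}+R(\tbeta^i)=D(w^i)+L^*(w^i)$. Proposition \ref{prop:model} gives $L^*(w^i)-\ip{w^i}{s^i}\le3\tau_i-\hat L(s^i)$. Since $\tau_0=\gamma\Delta^2$, we obtain
\begin{equation}\label{eq:rec}
\hat P_{i+1}+\bar\omega_i\le(1-\alpha_i)\hat P_i+\alpha_i\big(D(w^i)+3\tau_i\big)+3\tau_0\alpha_i^2 .
\end{equation}
We use this inequality twice, together with $\tau_0\le(i+1)\tau_i\le2\tau_0$.

\emph{The duality gap.} Let $A_i:=i(i+1)/2$. Dropping $\bar\omega_i\ge0$ and multiplying \eqref{eq:rec} by $A_{i+1}$ gives
\[
A_{i+1}\hat P_{i+1}\le A_i\hat P_i+(i+1)D(w^i)+12\tau_0 .
\]
Summing over $i<k$ and using the concavity of $D$ yields
\begin{equation}\label{eq:gap}
L(s^k)+\theta_k-D(\bar w^k)\le\hat P_k-D(\bar w^k)\le\frac{24\tau_0}{k+1}.
\end{equation}

\emph{The gradient calls.} Let $\delta_i:=\hat P_i-P^*\ge0$. Using $D(w^i)\le P^*$ and multiplying \eqref{eq:rec} by $i+2$ gives
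\[
(i+2)(\delta_{i+1}+\bar\omega_i)\le i\delta_i+6\tau_i+\frac{12\tau_0}{i+2}\le i\delta_i+18\tau_i .
\]
Let $m:=\lfloor\log_2k\rfloor+1$. The tolerance $2^{-t}\tau_0$ is used for at most $2^t$ iterations, so $\sum_{i<k}\tau_i\le m\tau_0$. Summing the last display and discarding the remaining nonnegative $\delta$ terms, we find
\[
\sum_{i<k}\frac{\bar\omega_i}{\tau_i}\le\frac1{\tau_0}\sum_{i<k}(i+2)\bar\omega_i\le18m .
\]
The left side is the average over the samples of the quantity $\Sigma$ in Lemma \ref{lem:charge}. Each model is halved $\lfloor\log_2(k+1)\rfloor\le m$ times. The lemma now bounds the number of calls by $n(38\Lambda+112m+175\cdot18m)$, which is at most the stated bound.
\end{proof}

\subsection{Linear Convergence in Both Oracles}

Let $q:=\mathrm{rank}(X)\ge1$. When $K>q$, the number of l.o.o.\ calls can be made logarithmic as well. In this subsection the l.o.o.\ also reports $R(\tbeta)$ for its answer $\tbeta$, which is automatic when $R$ is an indicator function. We count only oracle calls. The method solves explicit convex subproblems and computes means of log-concave densities, and we assume that this is done exactly.

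\begin{thm}\label{thm:cut}
Under Assumption \ref{ass} and for $K\ge2$, a deterministic algorithm finds $\beta$ and $w$ with $P(\beta)-D(w)\le\eps$ using $O(n\log K)$ gradient calls and $O(q\log(1+K/q))$ l.o.o.\ calls.
\end{thm}

For $K\le q$ this follows from Theorem \ref{thm:main}, so assume $K>q$. Let $\mathcal V$ be the range of $X$, with volume induced by $\ip\cdot\cdot$, and set
\[
S:=\mathcal V\cap[-M,M]^n,\qquad\bar\tau:=96\gamma M^2/q,\qquad\varrho:=\sqrt q\,\bar\tau/M=\sqrt{96\gamma\bar\tau}.
\]
We first run Algorithm \ref{al:main} with $\Delta=2M$ for $q$ iterations. Let $B\subset\mathcal V$ be the closed ball of radius $\varrho$ around the projection of $\bar w^q$ onto $\mathcal V$.

The method then maintains models with a common tolerance $\tau$, a point $s\in S$ whose coordinates lie in their windows, and a list $\mathcal A$ of pairs $(\beta,\theta)$ with $\theta\ge R(\beta)$. Define
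\begin{align*}
F(s,u)&:=\hat L(s)+\min_{(\beta,\theta)\in\mathcal A}\{\theta+\ip u{X\beta-s}\},\\
\Theta(s)&:=\ln\left(\frac1{\vol B}\int_B\exp\Big(\frac q\tau\big(F(s,u)-P^*\big)\Big)\,du\right).
\end{align*}
The function $F$ is concave in $u$, and $\Theta$ is convex and differentiable. The unknown numbers $P^*$ and $l_j(c_j)$ enter only as additive constants, and affect no step of Algorithm \ref{al:cut}.

\begin{algorithm}[ht]
\caption{Clipped Models with Center-of-Gravity Queries}\label{al:cut}
{\bf Initialize.} Set $s=s^q$, $\tau=\bar\tau$ and $\mathcal A=\{(\beta^q,\theta_q)\}$. Build each model $j$ with center $s_j$ and tolerance $\tau$.

Repeat:
\begin{enumerate}
\item {\bf Descent:} find $s^+\in\arg\min_S\Theta$. Move $s$ along the segment to $s^+$ as far as the windows allow. If $s\ne s^+$, choose a model $j$ whose window blocks the move, shift it toward $s_j^+$, and repeat Step 1.
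\item {\bf L.o.o.\ call:} let $\bar u$ be the mean of the density on $B$ proportional to $\exp(qF(s,u)/\tau)$. Call the l.o.o.\ at $\frac1nX^T\bar u$ to get $\tbeta$. Set $w_j=\dot H_j(s_j)$ for all $j$, and
\[
\overline F:=\max_{u\in B}F(s,u),\qquad\underline F:=\hat L(s)+g(\bar u)-\ip{\bar u}s .
\]
\item {\bf Cut:} if $\overline F-\underline F>5\tau$, add $(\tbeta,R(\tbeta))$ to $\mathcal A$.
\item {\bf Halving:} otherwise, if $27\tau>\eps$, halve each model $j$ at $s_j$.
\item {\bf Output:} otherwise, find a convex combination $(\beta',\theta')$ of $\mathcal A$ that minimizes $\theta'+\max_{u\in B}\ip u{X\beta'-s}$, and return $(\beta',w)$.
\end{enumerate}
\end{algorithm}

The function $D$ is upper semicontinuous and $(1/\gamma)$-strongly concave (Appendix \ref{app:facts}), so it has a maximizer $w^*$. Theorem \ref{thm:main} gives $D(w^*)=P^*$ and $\|\bar w^q-w^*\|^2\le2\gamma\bar\tau\le\varrho^2/4$. Let $u^*$ be the projection of $w^*$ onto $\mathcal V$. Then
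\begin{equation}\label{eq:ball}
u^*+z\in B\quad\text{for all $z\in\mathcal V$ with }\|z\|\le\varrho/2 .
\end{equation}
The next three propositions treat the test in Step 3, the effect of a cut, and the range of $\Theta$.

\begin{prop}\label{prop:test}
If $\overline F-\underline F\le5\tau$, then $\overline F\le D(w)+8\tau$. In that case a halving increases $\Theta(s)$ by at most $8q$, and the pair defined in Step 5 has duality gap at most $27\tau$.
\end{prop}

\begin{proof}
Since $s$ minimizes $\Theta$ over $S$, we have $\ip{w-\bar u}{v-s}\ge0$ for all $v\in S$. This applies to $v=X\beta$ for every $\beta\in\dom R$, so $g(w)\ge g(\bar u)+\ip{w-\bar u}s$. By Proposition \ref{prop:model}(2), it follows that $D(w)\ge\underline F-3\tau\ge\overline F-8\tau$.

In particular, the exponent in the definition of $\Theta(s)$ is at most $8q$ on $B$. A halving does not increase $F(s,\cdot)$, and it doubles $q/\tau$. So it increases the exponent by at most $8q$ at every point.

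For the last claim, let $s':=X\beta'$, and define the nonnegative quantities
\[
E(v):=L(v)+L^*(w^*)-\ip{w^*}v,\qquad E':=\theta'+\ip{w^*}{s'}-g(w^*).
\]
The minimax theorem gives $\overline F=\hat L(s)+\theta'+\max_{u\in B}\ip u{s'-s}$. Using $\hat L(s)\ge L(s)$ and \eqref{eq:ball}, we get
\begin{equation}\label{eq:recover}
8\tau\ge\overline F-P^*\ge E(s)+E'+\tfrac\varrho2\|s'-s\| .
\end{equation}
The function $E$ is nonnegative and $\gamma$-smooth for $\|\cdot\|$. Hence $\|\nabla E(s)\|^2\le2\gamma E(s)$, and so $E(s')\le2E(s)+\gamma\|s'-s\|^2$. Therefore
\[
P(\beta')-P^*\le E(s')+E'\le16\tau+\gamma(16\tau/\varrho)^2\le19\tau .
\]
Finally, \eqref{eq:recover} shows that $P^*\le\overline F$, so $P^*-D(w)\le8\tau$.
\end{proof}

\begin{prop}\label{prop:cut}
A cut decreases $\Theta(s)$ by at least $1/15$.
\end{prop}

\begin{proof}
Let $u$ have the density in Step 2. Apply Fact 3 of Appendix \ref{app:facts} to $Y(u)=q(\overline F-F(s,u))/\tau$. By Markov's inequality, $F(s,u)\ge\overline F-4\tau$ with probability at least $3/4$.

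After the cut, $F(s,u)$ is at most $\underline F+\ip{u-\bar u}{X\tbeta-s}$. By Gr\"unbaum's inequality, this is at most $\underline F<\overline F-5\tau$ with probability at least $1/e$.

So $F(s,\cdot)$ falls by at least $\tau$ on a set of probability at least $1/e-1/4$, and it rises nowhere. The integral is multiplied by at most $1-(1/e-1/4)(1-1/e)<e^{-1/15}$.
\end{proof}

\begin{prop}\label{prop:range}
After $h$ halvings, with $T=|\mathcal A|$, it holds that $\Theta(s)\ge-4q-qh-T/30$.
\end{prop}

\begin{proof}
First, $F(s,u^*)\ge L(s)+g(w^*)-\ip{w^*}s\ge P^*$.

Let $a_1,\dots,a_{T+q}\in\mathcal V$ consist of the vectors $X\beta-s$ for $(\beta,\theta)\in\mathcal A$, and an orthonormal basis of $\mathcal V$ multiplied by $2M$. All of them have norm at most $2M$. Define
\[
Q:=\{z\in\mathcal V:\ |\ip z{a_t}|\le\tau\text{ for all }t\}.
\]
Each $z\in Q$ has $\|z\|\le\sqrt q\,\tau/(2M)\le\varrho/2$, so $u^*+z\in B$ by \eqref{eq:ball}. It also satisfies $F(s,u^*+z)\ge P^*-\tau$. Hence $\Theta(s)\ge-q+\ln(\vol Q/\vol B)$.

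The linear map $z\mapsto(\ip z{a_t})_t$ is injective and sends $Q$ onto a $q$-dimensional central section of $[-\tau,\tau]^{T+q}$. By Vaaler's inequality, this section has volume at least $(2\tau)^q$. The squared singular values of the map sum to at most $4M^2(T+q)$, so its Jacobian is at most $(2M)^q(1+T/q)^{q/2}$. Thus
\[
\vol Q\ge(\tau/M)^q(1+T/q)^{-q/2},\qquad\text{while}\qquad\vol B\le(2\pi e/q)^{q/2}\varrho^q\le(5\bar\tau/M)^q .
\]
Since $\tau=2^{-h}\bar\tau$, we conclude that
\[
\Theta(s)\ge-q-q\ln5-qh\ln2-\tfrac q2\ln(1+T/q).
\]
The claim follows from $\ln(1+x)\le2+x/15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
Initially $F(s,\cdot)\equiv L(s^q)+\theta_q\le P^*+\bar\tau$ by \eqref{eq:gap}, so $\Theta(s)\le q$. By convexity, a move in Step 1 does not increase $\Theta(s)$. A shift of model $j$ moves its center to $s_j$, so a shift with gain $\omega$ decreases $\Theta(s)$ by $q\omega/(n\tau)$.

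Let $\bar\Sigma$ be the average over the samples of the quantity $\Sigma$ in Lemma \ref{lem:charge}. At any point of the run, Propositions \ref{prop:test}--\ref{prop:range} give
\[
-4q-qh-\frac T{30}\le\Theta(s)\le q+8qh-\frac{T-1}{15}-q\bar\Sigma ,
\]
and hence
\[
\frac T{30}+q\bar\Sigma\le6q+9qh .
\]
Step 4 ensures that $h\le\log_2(54\bar\tau/\eps)=O(\log(1+K/q))$. So $T$ and $\bar\Sigma$ are bounded, and Lemma \ref{lem:charge} bounds the number of shifts. The algorithm therefore stops, and its output has gap at most $\eps$ by Proposition \ref{prop:test}.

Including the initial run, it makes $q+T+h=O(q\log(1+K/q))$ l.o.o.\ calls. By Theorem \ref{thm:main} and Lemma \ref{lem:charge}, it makes $O(n(\log(2q)+h))=O(n\log K)$ gradient calls.
\end{proof}

\section{Lower Bounds}

In this section an algorithm may be randomized, may perform unlimited computation, and knows $X$, $\gamma$ and $M$. It learns about the losses and $R$ only through the two oracles. A gradient call may also return the value of $l_j$, and an l.o.o.\ call may also return the value of $R$ at its answer.

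\begin{thm}\label{thm:lower}
Let $n\ge1$ and $K\ge2^{25}$. Consider instances that satisfy Assumption \ref{ass} with the given $n$, $\gamma$ and $M$.
\begin{enumerate}
\item An algorithm with $\EE[P(\beta)-P^*]\le\eps$ on every instance makes $\Omega(n\log K)$ gradient calls in expectation on some instance, even if $R$ is known.
\item Let $1\le q\le n$. An algorithm with $\EE[P(\beta)-D(w)]\le\eps$ on every instance with $\mathrm{rank}(X)\le q$ makes $\Omega(q\log(1+K/q))$ l.o.o.\ calls in expectation on some such instance, even if the losses are known.
\end{enumerate}
\end{thm}

Both parts use one family of univariate functions. It is a smooth analogue of the families in \cite{NY,BGP}, and is constructed in Appendix \ref{app:family}.

\begin{prop}\label{prop:family}
For each $m\ge1$ there are functions $f_\sigma:\RR\to\RR$ and intervals $I_\sigma\subset[-1,1]$, indexed by strings $\sigma\in\{+,-\}^m$, with the following properties.
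\begin{enumerate}
\item Each $f_\sigma$ is convex, $1$-Lipschitz and $\frac92$-smooth. Its minimum value $\mu$ does not depend on $\sigma$ and is attained in $I_\sigma$. Outside $I_\sigma$ we have $f_\sigma\ge\mu+\frac1216^{-m}$.
\item For a prefix $\nu$, let $\bar f_\nu(s)$ be the maximum of $f_\sigma(s)$ over all $\sigma$ that begin with $\nu$. For every proper prefix $\nu$ and every $s\in\RR$, there is a sign $a(\nu,s)$ such that all $\sigma$ that begin with $\nu\,a(\nu,s)$ satisfy $s\notin I_\sigma$ and $f_\sigma(s)=\bar f_\nu(s)$, and have the same derivative at $s$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both parts the instance is built from independent uniform strings $\sigma^j$. We answer queries by revealing their signs one at a time, and write $\nu^j$ for the revealed prefix of $\sigma^j$. Given the past, the unrevealed signs remain independent and uniform.

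\emph{Part 1.} Let $m:=\lfloor\log_{16}(K/20)\rfloor\ge5$. Take $X=MI_n$, let $R$ be the indicator function of $[-1,1]^n$, and let $l_j(s):=\frac15\gamma M^2f_{\sigma^j}(s/M)$.

To \emph{probe} string $j$ at $s$, reveal its signs until a newly revealed sign equals $a(\nu,s)$ for the prefix $\nu$ preceding it, or until the string is exhausted. By Proposition \ref{prop:family}, a probe determines the answer to a gradient call at $Ms$. Each revealed sign ends its probe with probability at least $1/2$. So the expected number of revealed signs is at most twice the expected number of probes.

Suppose the algorithm returns $\beta$ after $N$ gradient calls. Probe each string $j$ once more, at $\beta_j$. If $\beta_j\in I_{\sigma^j}$, then string $j$ is now exhausted. Every other coordinate contributes at least $\gamma M^216^{-m}/(10n)\ge2\eps/n$ to $P(\beta)-P^*$. So at least $n/2$ strings are exhausted in expectation. Hence $nm/2\le2(\EE N+n)$, which gives $\EE N\ge n(m/4-1)=\Omega(n\log K)$.

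\emph{Part 2.} Let $p$ be the largest power of two that is at most $\min\{q,K/2^{17}\}$, and let
\[
m:=\lfloor\log_{256}(K/(2p))\rfloor-1\ge1 .
\]
Then $pm=\Omega(q\log(1+K/q))$. Indeed, if $q\ge K/2^{17}$, then $p\ge K/2^{18}$. Otherwise $p>q/2$ and $m=\Omega(\log(K/q))$.

Let $X$ consist of $\lfloor n/p\rfloor$ stacked copies of $M$ times a $p\times p$ Hadamard matrix, followed by zero rows. Let $l_j(s):=\gamma s^2/2$. Then $L(X\beta)\ge\frac14\gamma M^2\|\beta\|_2^2$. Define
\[
G(u):=\max_{1\le j\le p}f_{\sigma^j}(u_j),\qquad R:=\eta\,G^*,\qquad\eta:=\frac{\gamma M^216^{-m}}{16p},
\]
where the conjugate uses the standard inner product on $\RR^p$. The function $G$ is bounded below and $1$-Lipschitz for $\|\cdot\|_\infty$. So $\dom R$ contains $0$ and lies in the unit $\ell_1$ ball, and $|x_j^T\beta|\le M$ on $\dom R$.

For a query $d$, put $u=-d/\eta$. Any $\tbeta\in\partial G(u)$ is a valid answer, and $R(\tbeta)=\eta(u^T\tbeta-G(u))$. To produce the answer, repeat the following step. Choose the smallest $j$ that maximizes $\bar f_{\nu^j}(u_j)$. If string $j$ is exhausted, stop. Otherwise reveal its next sign, and stop if that sign equals $a(\nu,u_j)$ for the preceding prefix $\nu$.

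On stopping, $j$ is the smallest index that attains $G(u)$, and both $G(u)$ and $\dot f_{\sigma^j}(u_j)$ are determined. The oracle returns $\dot f_{\sigma^j}(u_j)$ times the $j$th unit vector. As in Part 1, the expected number of revealed signs is at most twice the expected number of calls.

Let $(\beta,w)$ be the output, and put $u:=-X^Tw/(n\eta)$. Since $L^*\ge0$, we have $D(w)\le g(w)=-\eta G(u)$. For a minimizer $u^\circ\in[-1,1]^p$ of $G$, we have
\[
P(\beta)\ge\tfrac14\gamma M^2\|\beta\|_2^2+\eta\big(\beta^Tu^\circ-\mu\big)\ge-\frac{\eta^2p}{\gamma M^2}-\eta\mu .
\]
Suppose the expected number of l.o.o.\ calls is at most $pm/4$. By Markov's inequality, with probability at least $1/2$ some string $j$ is not exhausted at the end. The next sign of the first such string equals $a(\nu^j,u_j)$ with probability $1/2$, and in that case $G(u)\ge\mu+\frac1216^{-m}$. Since $G\ge\mu$ everywhere,
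\[
\EE[P(\beta)-D(w)]\ge\frac{\eta\,16^{-m}}8-\frac{\eta^2p}{\gamma M^2}=\frac{\gamma M^2}{256^{m+1}p}\ge2\eps .
\]
This contradicts the guarantee. So the expected number of calls exceeds $pm/4$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Standard Facts}\label{app:facts}

\begin{enumerate}
\item The conjugate of a convex $\gamma$-smooth function on $\RR$ is closed and $(1/\gamma)$-strongly convex.

\item {\bf Gr\"unbaum's inequality} for log-concave densities \cite{LV}. Under a log-concave probability density on $\RR^q$, every closed half-space that contains the mean has probability at least $1/e$.

\item Let $Y$ be continuous and convex on a convex body $B\subset\RR^q$, with minimum value $0$. Then $\EE Y\le q$ under the density on $B$ proportional to $e^{-Y}$.

To prove this, translate so that the minimum is at $0$. For $t\in(0,1]$, convexity gives
\[
\int_Be^{-Y}\ge\int_{tB}e^{-Y}=t^q\int_Be^{-Y(tu)}\,du\ge t^q\int_Be^{-tY},
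\]
with equality at $t=1$. So the derivative of the right side at $t=1$ is nonnegative, which is the claim.

\item {\bf Vaaler's inequality} \cite{Vaaler}. The intersection of $[-\frac12,\frac12]^N$ with any $q$-dimensional linear subspace of $\RR^N$ has $q$-dimensional Euclidean volume at least $1$.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:family}}\label{app:family}

Define a continuously differentiable function $b$ on $\RR\setminus(0,\frac12)$ as follows. For $|s|\ge1$, let $b(s)=|s|-1$. Its derivative rises linearly from $-1$ to $-\frac14$ on $[-1,-\frac56]$, equals $-\frac14$ on $[-\frac56,0]$, and rises linearly from $\frac14$ to $1$ on $[\frac12,1]$. Integration gives $b(0)=b(\frac12)=-\frac5{16}$.

For the empty string, let $I_\emptyset=(-1,1)$, and let $f_\emptyset(s)$ equal $(s^2-1)/2$ on $I_\emptyset$ and $|s|-1$ elsewhere. Define recursively
\[
f_{+\sigma}(s):=\begin{cases}-\frac5{16}+\frac1{16}f_\sigma(4s-1)&\text{if }0<s<\frac12,\\ b(s)&\text{otherwise,}\end{cases}\qquad f_{-\sigma}(s):=f_{+\sigma}(-s),
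\]
with $I_{+\sigma}:=(1+I_\sigma)/4$ and $I_{-\sigma}:=-I_{+\sigma}$. Here $\pm\sigma$ denotes $\sigma$ with a sign placed in front.

Every $f_\sigma$ has value $0$ and derivative $\pm1$ at $\pm1$. So the pieces of $f_{+\sigma}$ match in value and derivative at $0$ and $\frac12$. The rescaling preserves convexity and the smoothness constant, and divides differences of values by $16$. Property (1) follows by induction on $m$.

We prove property (2) for all $m$ by induction on the length of $\nu$. Let $\nu$ be empty, and assume by symmetry that $s\le0$. Take $a=+$. Every $f_{+\sigma}$ agrees with $b$ at $s$ in value and derivative, and $s\notin I_{+\sigma}$. It remains to check that $f_{+\sigma}(-s)\le b(s)$ for every $\sigma$.
\begin{itemize}
\item For $s\le-1$, the two sides are equal.
\item For $-1\le s\le-\frac12$, integrate the inequality
\[
-\dot b(-1+t)=\max\{1-\tfrac92t,\tfrac14\}\le1-\tfrac32t=\dot b(1-t),\qquad0\le t\le\tfrac12 .
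\]
\item For $-\frac12\le s\le0$, we have $f_{+\sigma}(-s)\le-\frac5{16}\le b(s)$.
\end{itemize}
Now let $\nu=+\nu'$; the case $\nu=-\nu'$ follows by reflection. If $s\notin(0,\frac12)$, then all the functions concerned agree with $b$ at $s$, their intervals exclude $s$, and either sign works. Otherwise take $a(\nu,s):=a(\nu',4s-1)$. \qed

\end{document}
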